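# Sharp Conditions for Strong Consistency of the Smoothed Peterson Estimator from Censored Data

Claude

*Autonomous unpublished manuscript*

**Summary**

Berg and Suaray [3] smoothed the numerator and denominator of Peterson's representation of the survival function, with bandwidths $h_1$ and $h_2$, and proved pointwise strong consistency. For continuous lifetime distributions, we determine when their estimator is strongly consistent uniformly on the whole line, simultaneously for all vanishing bandwidths with $h_1\le\rho h_2$. Suppose that failures occur up to the end of follow-up and some lifetimes exceed it. Then consistency holds for $\rho<1$ and fails for $\rho>1$. For $\rho=1$ and kernels of Epanechnikov type, it holds under every censoring law with the given endpoint if and only if a logarithmic variation of the lifetime distribution is finite. We also treat compact intervals before the end of follow-up. There, $\sqrt n$-consistency holds for all censoring laws and all Lipschitz hazards vanishing at the origin if and only if $|h_1-h_2|+h_1^2=O(n^{-1/2})$. For such hazards and continuous censoring, a second order expansion of the mean squared error is obtained.

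*Keywords and phrases:* Censoring, Kernel Estimation, Uniform Consistency

*AMS Classification:* 62G05, 62G20, 62N02

## 1 Introduction

The product-limit estimator was introduced by Kaplan and Meier [9], and Peterson [14] wrote it as a functional of two empirical subsurvival functions. Stute and Wang [17] settled its strong consistency. If the lifetime distribution is continuous, then under any censoring law the estimator converges almost surely, uniformly on the whole line, to the survival function stopped at the end of follow-up.

A smooth estimator is usually obtained by convolving the Kaplan-Meier estimator with a kernel. Convolution contracts the supremum norm, so whole-line consistency carries over. The gain in mean squared error (MSE) found by Azzalini [1] and Reiss [15] for complete data also persists [6, 10], and Berg and Politis [2] enlarged it with infinite-order kernels under more smoothness. For complete data, Mason and Swanepoel [11] proved limit laws that are uniform in the bandwidth.

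Berg and Suaray [3] instead smoothed the two arguments of Peterson's functional. Their Theorem 1 gives almost sure convergence at a fixed point. It assumes that the lifetime density has an integrable second derivative, that the censoring law has a density, and that $nh_1/\log\log n\to\infty$. Their Remark 1 leaves $\sqrt n$-consistency and the MSE as open questions.

Their estimator integrates a ratio of kernel estimates. With equal bandwidths, the ratio is the local constant hazard estimator of Hjort [8] and of Nielsen and Tanggaard [13]. Musta and Patilea [12] recently constructed confidence bands on compact intervals for integrals of recursive ratio estimators. To our knowledge, this literature does not address uniform consistency of the integrated ratio at the end of follow-up, where its denominator vanishes.

Our main result, Theorem 1, removes the smoothness assumptions and the lower bound on the bandwidth from the theorem of [3]. It makes the convergence uniform and admits data-driven bandwidths. It also shows that the Stute–Wang theorem can fail for this estimator. The dividing line is $h_1/h_2=1$, and on that line the exact condition is implied by integrability of $f\log^+f$, where $f$ is the lifetime density. Theorems 2 and 3 answer the two open questions of [3] on compact intervals before the end of follow-up, for Lipschitz hazards. Theorem 3 also assumes continuous censoring and a hazard vanishing at the origin.

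Notation is collected in Section 2. The estimator and the consistency theorem are presented in Section 3, and rates and the MSE in Section 4. The proofs are in the Appendices.

## 2 Notation and Preliminaries

Let $X_1,X_2,\ldots$ be positive i.i.d. lifetimes with distribution function $F$, survival function $S=1-F$ and cumulative hazard $\Lambda=-\log S$. **Throughout, $F$ is continuous.** The density and hazard, when they exist, are denoted by $f$ and $\lambda$, and are zero on the negative axis.

The censoring variables $Y_1,Y_2,\ldots$ are positive, i.i.d. and independent of the lifetimes. Their survival function $H(u)=P(Y>u)$ is arbitrary unless stated otherwise. We observe $Z_j=X_j\wedge Y_j$ and $\Delta_j=1\{X_j\le Y_j\}$ for $j\le n$, and call $Z_j$ a *failure time* if $\Delta_j=1$. Put
$$G(u)=P(Z>u)=S(u)H(u),\qquad N(u)=P(Z\le u,\ \Delta=1),$$
and let $G_n$, $N_n$ be the empirical versions. The end of follow-up is $\tau=\inf\{u:G(u)=0\}\le\infty$. It is finite whenever $S(\tau)>0$.

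The function $N$ is continuous and $dN=G\,d\Lambda$. Peterson's representation therefore reads
$$S(x\wedge\tau)=\exp\Big(-\int_0^x\frac{dN}{G}\Big).$$
Almost surely no failure time is tied with another observation, so the Kaplan-Meier estimator (KME) $\hat S_n$ satisfies
$$-\log\hat S_n(x)=\sum_{j:\,Z_j\le x,\ \Delta_j=1}\log\Big(1+\frac1{nG_n(Z_j)}\Big).\tag{2.1}$$

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_T$ for the supremum norm on $[0,T]$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or the bandwidths.

## 3 Estimating the Survivor Function on the Whole Line

### 3.1 The Smoothed Peterson Estimator

Let $\bar K(v)=\int_v^\infty K$. The first condition below is always assumed. The second is used only in Theorem 1(iii).

$(K1)$ $K$ is an even probability density vanishing outside $[-1,1]$, and $\bar K(v)>0$ for $v<1$.

$(K2)$ For some $p\ge0$, $\ c(1-v)^p\le K(v)\le C(1-v)^p$ for $0\le v<1$.

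The last part of $(K1)$ only fixes the scale of $K$. The uniform, Epanechnikov and biweight kernels satisfy both conditions.

Let $U,U'$ be independent with density $K$. Expectations over them are taken with the data held fixed. For a function $\phi$ put $\phi^h(u)=E\phi(u-hU)$. For positive bandwidths $\mathbf h=(h_1,h_2)$, write $|\mathbf h|=h_1\vee h_2$. The estimator of [3] is $\breve S_{\mathbf h}=\exp(-\breve\Lambda_{\mathbf h})$, where
$$\breve\Lambda_{\mathbf h}(x)=\int_0^x\frac{dN_n^{h_1}}{G_n^{h_2}}=\int_0^x\frac{h_1^{-1}\sum_j\Delta_jK((u-Z_j)/h_1)}{\sum_j\bar K((u-Z_j)/h_2)}\,du,\qquad0\le x\le\infty.\tag{3.1}$$
Here $0/0=0$ and $c/0=\infty$. (The factor $1/h_2$ printed in formula (3.2) of [3] must be omitted for that expression to be a survival function.) By Fubini's theorem,
$$\breve\Lambda_{\mathbf h}(x)=\int E\left[\frac{1\{0\le z+h_1U\le x\}}{G_n^{h_2}(z+h_1U)}\right]dN_n(z).\tag{3.2}$$
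Replacing $N_n,G_n$ by $N,G$ defines the nonrandom functions $\Lambda_{\mathbf h}$ and $S_{\mathbf h}$. We put $B_{\mathbf h}=\Lambda_{\mathbf h}-\Lambda$.

### 3.2 Strong Consistency

For $0<\rho\le\infty$, call the estimator *$\rho$-consistent* if, with probability one,
$$\sup_{x\ge0}|\breve S_{\mathbf h_n}(x)-S(x\wedge\tau)|\to0\quad\text{for every sequence }\mathbf h_n\to0\text{ with }h_{1n}\le\rho h_{2n}.$$
One null set serves for all sequences, so the bandwidths may depend on the data in any way.

For $0\le t<\tau<\infty$, define the *logarithmic variation*
$$V(t)=\sup\sum_i\int_{a_i}^{b_i}\log\frac{b_i-a_i}{b_i-z}\,dF(z),\tag{3.3}$$
where the supremum is over finite families of disjoint intervals $(a_i,b_i)\subset(t,\tau)$. It depends only on $F$ and $\tau$.

**Theorem 1.** *Let $F$ be continuous and let $(K1)$ hold.*

*(i) With probability one, $\|\breve S_{\mathbf h_n}-S\|_T\to0$ for every $T<\tau$ and every sequence $\mathbf h_n\to0$. If $S(\tau)=0$, or if $F$ is constant on some interval $(t,\tau)$, the estimator is $\infty$-consistent.*

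*In the remaining case, $S(\tau)>0$ and $F(t)<F(\tau)$ for all $t<\tau$. Then the following hold.*

*(ii) For $\rho<1$, the estimator is $\rho$-consistent under every censoring law with right endpoint $\tau$.*

*(iii) Let $(K2)$ hold. The estimator is $1$-consistent under every censoring law with right endpoint $\tau$ if and only if*
$$V(t)<\infty\quad\text{for some }t<\tau.\tag{3.4}$$
*If (3.4) fails, there are an absolutely continuous censoring law with right endpoint $\tau$ and nonrandom $h_{1n}=h_{2n}\to0$ such that $\breve S_{\mathbf h_n}(\infty)\to0$ almost surely.*

*(iv) For $1<\rho<\infty$, the estimator is $\rho$-consistent under no censoring law with right endpoint $\tau$. For each such law there are nonrandom $h_{1n}=\rho h_{2n}\to0$ such that, almost surely, $\breve S_{\mathbf h_n}(\infty)=0$ for all large $n$.*

**Remark 1.** The inequality $xy\le2x\log^+x+2e^{y/2}$, valid for $x,y\ge0$, gives
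$$V(t)\le2\int_t^\tau f\log^+f+4(\tau-t).$$
Hence (3.4) holds if $F$ has a density with $f\log^+f$ integrable near $\tau$. If $f$ is nondecreasing near $\tau$, the converse is also true: use $f(z)\le1/(\tau-z)$ and the single interval $(t,\tau)$. In particular, (3.4) fails if $f(z)=c/\{(\tau-z)\log^2(\tau-z)\}$ just to the left of $\tau$. The class $L\log L$ plays a similar role for the maximal function [16].

**Remark 2.** Failure can already occur on $[0,\tau]$, even under all the assumptions of [3]. Take lognormal lifetimes, $H(u)=(1-u)^4$ on $[0,1]$, the Epanechnikov kernel, $h_1=n^{-1/6}$ and $h_2=n^{-1/3}$. Then $nh_2^4\to0$ and $nh_1^5\to\infty$. So, with probability tending to one, no observation exceeds $1-3h_2$ and some failure time exceeds $1-h_1/2$. On this event the integrand in (3.1) is infinite on $(1-2h_2,1)$, and $\breve S_{\mathbf h}(1-h_2)=0$. An example with equal bandwidths is given in Remark A.1.

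## 4 Rates and the Mean Squared Error

In this section $0<T<\tau$ is fixed and $\ell_n=(n^{-1}\log\log n)^{1/2}$. We use the following condition, which is implied by the assumptions on $f$ in [3].

$(D)$ For some $T'\in(T,\tau)$, the hazard $\lambda$ exists and is Lipschitz on $[0,T']$.

### 4.1 Bandwidths That Preserve the Kaplan-Meier Rate

**Theorem 2.** *Let $F$ be continuous, let $H$ be arbitrary, and let $(K1)$ hold.*

*(i) For every sequence $\delta_n\to0$, the quantity*
$$\sup_{|\mathbf h|\le\delta_n}\|\breve S_{\mathbf h}-\hat S_n-(S_{\mathbf h}-S)\|_T$$
*is $o(n^{-1/2})$ in outer probability and $o(\ell_n)$ almost surely.*

*(ii) Under $(D)$, for all small $|\mathbf h|$,*
$$\|S_{\mathbf h}-S\|_T\le C\{\lambda(0)h_1+|h_1-h_2|+h_1^2\}.$$

*(iii) None of these three terms can be improved. Under $(D)$ with $\lambda(0)>0$, the left side is at least $ch_1$ for all small $|\mathbf h|$. If $\lambda(u)=u$ and $P(Y=T/2)=P(Y=2T)=1/2$, it is at least $c(|h_1-h_2|+h_1^2)$ for all small $|\mathbf h|$.*

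Let $\mathcal P$ be the class of pairs $(F,H)$ satisfying $T<\tau$, $(D)$ and $\lambda(0)=0$. Since $\|\hat S_n-S\|_T=O_P(n^{-1/2})$, the theorem has the following immediate consequence.

**Corollary 1.** *Let $\mathbf h_n\to0$ be nonrandom and put $\gamma_n=|h_{1n}-h_{2n}|+h_{1n}^2$. Then*

*(a) $\|\breve S_{\mathbf h_n}-S\|_T=O_P(n^{-1/2})$ for every pair in $\mathcal P$ if and only if $\gamma_n=O(n^{-1/2})$;*

*(b) $\|\breve S_{\mathbf h_n}-\hat S_n\|_T=o_P(n^{-1/2})$ for every pair in $\mathcal P$ if and only if $\gamma_n=o(n^{-1/2})$;*

*(c) $\|\breve S_{\mathbf h_n}-\hat S_n\|_T=o(\ell_n)$ almost surely for every pair in $\mathcal P$ if and only if $\gamma_n=o(\ell_n)$.*

In cases (b) and (c) the estimator inherits from the KME, respectively, its functional central limit theorem and its law of the iterated logarithm on $[0,T]$.

**Remark 3.** The choice $h_1=h_2=n^{-1/3}$ is $\sqrt n$-consistent throughout $\mathcal P$. With $h_1=2h_2=2n^{-1/3}$, one atom of the censoring law in $(0,T)$ can reduce the rate to $n^{-1/3}$. If $\lambda(0)>0$, uniform $\sqrt n$-consistency forces $h_1=O(n^{-1/2})$. This last restriction comes from the familiar boundary bias, noted also in [12, Remark 3].

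### 4.2 Comparison with the KME

Put $\mu_2=EU^2$ and $\psi=\int\bar K(1-\bar K)>0$.

**Theorem 3.** *Let $(K1)$ and $(D)$ hold, with $\lambda(0)=0$ and $H$ continuous. Let $\mathbf h=\mathbf h_n\to0$ be nonrandom with $n|\mathbf h|^2\to\infty$. For $0<x\le T$,*
$$E\{\breve S_{\mathbf h}(x)-S(x)\}^2-E\{\hat S_n(x)-S(x)\}^2=-\psi\frac{f(x)}{H(x)}\frac{h_1}n+\{1+o(1)\}S(x)^2B_{\mathbf h}(x)^2+o\Big(\frac{|\mathbf h|}n\Big).\tag{4.1}$$
*The expansion may be integrated over $x\in[0,T]$. If also $h_1=h_2=h$ and $\lambda$ is continuously differentiable on $[0,T']$, then*
$$B_{\mathbf h}(x)=\mu_2h^2\Big\{\frac{\lambda'(x)}2-\frac{\lambda'(0)}4+\int_0^x\lambda'\,\frac{dG}G\Big\}+o(h^2).\tag{4.2}$$

**Remark 4.** Take $h_1=h_2=\kappa n^{-1/3}$. By Theorem 2(ii), $B_{\mathbf h}^2\le C\kappa^4n^{-4/3}$ for large $n$. So for small fixed $\kappa$, the estimator improves on the MSE of the KME by an amount of order $n^{-4/3}$ when $f(x)>0$. The same is true of the integrated MSE on $[0,T]$ when $F(T)>0$. The variance reduction in (4.1) is the one familiar from direct smoothing of the KME. It does not involve $h_2$, and no censoring density is needed.

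## A Proof of Theorem 1

**Lemma A.1.** *With probability one, $\|\breve\Lambda_{\mathbf h_n}-\Lambda\|_T\to0$ for all $T<\tau$ and all $\mathbf h_n\to0$. Also $\|B_{\mathbf h}\|_T\to0$ as $\mathbf h\to0$.*

*Proof.* Let $x,\delta>0$ be rational with $x+3\delta<\tau$. If $|\mathbf h|\le\delta$, then (3.2) gives
$$\int_{(\delta,x-\delta]}\frac{dN_n(z)}{G_n(z-2\delta)}\le\breve\Lambda_{\mathbf h}(x)\le\int_{(0,x+\delta]}\frac{dN_n(z)}{G_n(z+2\delta)}.$$
By the Glivenko–Cantelli theorem and the strong law, the bounds converge almost surely to the same expressions with $N$ and $G$. These limits also enclose $\Lambda_{\mathbf h}(x)$. They tend to $\Lambda(x)$ as $\delta\downarrow0$, because $N$ is continuous and $G$ has countably many jumps. We thus have convergence at every rational $x<\tau$. Monotonicity and the continuity of $\Lambda$ make it uniform on $[0,T]$. □

For the next four lemmas assume $S(\tau)>0$. Put $s_k=0$ for $k\le0$. For $k\ge1$, put
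$$s_k=\inf\{y:G(y)\le2^{-k}\},\qquad I_k=[s_{k-1},s_k).$$
The $I_k$, some possibly empty, partition $[0,\tau)$. We have $2^{-k}<G\le2^{1-k}$ on $I_k$, and $P(Z\ge s_k)\ge2^{-k}$.

The ratio $G_n/G$ is not bounded below in the extreme tail; see Wellner [18] for its general behavior. The next lemma shows that it is bounded below as far as the failure times reach.

**Lemma A.2.** *Almost surely, for all large $n$, whenever $I_k$ contains a failure time $Z_j$ with $j\le n$,*
$$G_n(y)\ge G(y)/16\quad\text{for all }y<s_k.\tag{A.1}$$

*Proof.* Let $m\in\{2,4,8,\ldots\}$. Call an index $j\le2m$ *bad at stage $m$* if, for some $1\le l\le k$,
$$\Delta_j=1,\qquad Z_j\in I_k,\qquad\#\{i\le m:\ i\ne j,\ Z_i\ge s_l\}<m2^{-l-2}.$$
The count is independent of $(Z_j,\Delta_j)$ and is binomial with mean at least $m2^{-l-1}$. By Chernoff's bound, the last event has probability at most $\exp(-m2^{-l}/16)$. With $\theta=m2^{-k}$, the sum of these bounds over $l\le k$ is at most $1/(e^{\theta/16}-1)$.

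Also $P(\Delta_j=1,Z_j\in I_k)\le2^{1-k}\int_{I_k}d\Lambda$. The expected number of bad pairs $(j,m)$ is therefore at most
$$\sum_k\int_{I_k}d\Lambda\ \sum_{\theta\in2^{\mathbb Z}}4\theta\min\Big(1,\frac1{e^{\theta/16}-1}\Big)\le C\Lambda(\tau)<\infty.$$
So almost surely only finitely many stages have a bad index.

Let $m\le n<2m$, where stage $m$ has no bad index, and let $I_k$ contain a failure time. For $y\in I_l$ with $l\le k$, we get $G_n(y)\ge m2^{-l-2}/n\ge2^{-l-3}\ge G(y)/16$. For $y<0$ there is nothing to prove. □

By (3.2), a failure at $z$ contributes at most $W_n(z)/n$ to $\breve\Lambda_{\mathbf h}(\infty)$, where
$$W_n(z)=E\big[1/G_n^{h_2}(z+h_1U)\big].$$

**Lemma A.3.** *Let $z\in I_k$ and suppose that (A.1) holds.*

*(a) If $h_1\le\rho h_2$ with $\rho<1$, then $G(z)W_n(z)\le16/\bar K(\rho)$.*

*(b) If $h_1\le h_2$ and $(K2)$ holds, then*
$$G(z)W_n(z)\le C\Big\{1+\int_{s_k-z<r<h_1}\frac{G(z)}{G(z-r)}\,\frac{dr}r\Big\},\tag{A.2}$$
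*where $C$ depends only on $K$.*

*Proof.* (a) Each $Z_i>z$ contributes at least $\bar K(\rho)/n$ to $G_n^{h_2}(z+h_1U)$. Hence this quantity is at least $\bar K(\rho)G_n(z)$, and (A.1) applies.

(b) Write $h=h_1$ and $d=s_k-z$. We have $\bar K(v/h_2)\ge\bar K(v/h)$ for $v\ge0$, and $\bar K(v/h_2)\ge1/2$ for $v<0$. Thus $G_n^{h_2}\ge G_n^h/2$, and we may assume $h_2=h$.

Put $R=h(1-U)$ and $R'=h(1-U')$, which take values in $[0,2h]$. By $(K2)$, their density is at most $Cr^p/h^{p+1}$, and
$$c\,(r/h\wedge1)^{p+1}\le P(R<r)\le C\,(r/h\wedge1)^{p+1},\qquad r>0.\tag{A.3}$$
Given $R=r$, we have $G_n^h(z+hU)=EG_n(z-r+R')$. By (A.1),
$$EG_n(z-r+R')\ge\frac{G(z)}{32}P(R'<d)\qquad\text{and}\qquad EG_n(z-r+R')\ge\frac{G(z-r/2)}{16}P(R'<r/2).$$
Use the first bound for $r\le2d$ and the second for $r>2d$. This gives
$$G(z)W_n(z)\le32\,\frac{P(R\le2d)}{P(R<d)}+C\int_{2d<r<2h}\frac{G(z)}{G(z-r/2)}\,\frac{dr}r.$$
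The first term is bounded by (A.3). A change of variable in the second gives (A.2). □

**Lemma A.4.** *If $V(t_0)<\infty$, there is a nonrandom function $w$ with $\int_{t_0}^\tau w\,dF<\infty$ that bounds the expression in braces in (A.2) for all $h_1$ and all $z\in(t_0+h_1,\tau)$.*

*Proof.* Put $e_{kj}=t_0\vee s_{k-j-1}$. For $z\in I_k$ with $z>t_0$, define
$$w(z)=1+2\sum_{j\ge0}2^{-j}\log\frac{s_k-e_{kj}}{s_k-z}.$$
If $t_0<y<z$ and $y\in I_{k-j}$, then $y\ge e_{kj}$ and $G(z)/G(y)\le2^{1-j}$. Hence, for $0<r<z-t_0$,
$$\frac{G(z)}{G(z-r)}\le2\sum_{j\ge0}2^{-j}1\{r\le z-e_{kj}\}.$$
Integrating against $dr/r$ over $s_k-z<r<h_1$ proves the bound.

Fix $j$. As $k$ runs through one residue class modulo $j+1$, the nonempty intervals $(e_{kj},s_k)$ are disjoint subintervals of $(t_0,\tau)$. Each contains $I_k\cap(t_0,\tau)$, apart from at most one point. Therefore
$$\int_{t_0}^\tau w\,dF\le1+2\sum_{j\ge0}2^{-j}(j+1)V(t_0)=1+8V(t_0).\qquad\square$$

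**Lemma A.5.** *If $(K2)$ holds and $V(t)=\infty$ for all $t<\tau$, then the last assertion of Theorem 1(iii) holds.*

*Proof.* By Fatou's lemma, the supremum in (3.3) is unchanged if the intervals are required to have disjoint closures inside $(t,\tau)$. We can therefore choose inductively points $t_k\uparrow\tau$ and finite families $\mathcal J_k$ of intervals, with disjoint closures inside $(t_k,t_{k+1})$, such that the sum in (3.3) over $\mathcal J_k$ exceeds $k$. Let $\eta_k$ be the largest length in $\mathcal J_k$. Then $\eta_k\to0$.

Number all these intervals from left to right as $(a_i,b_i)$, and let $0<\varepsilon_i<\min(1/2,a_{i+1}-b_i)$. Let $H$ start at one and decrease linearly on each $[b_i,b_i+\varepsilon_i]$ from $H(b_i)$ to $\varepsilon_iH(b_i)$. Let it be constant between these intervals and zero from $\tau$ on. This defines an absolutely continuous law with right endpoint $\tau$.

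To choose the $\varepsilon_i$, let $(a_i,b_i)\in\mathcal J_k$, $h=\eta_k$ and $y\in(a_i,b_i)$. By $(K2)$, the density of $N^h$ at $y+h$ is at least
$$cH(b_i)h^{-p-1}\int_y^{b_i}(z-y)^p\,dF(z).$$
With $R$ as in (A.3),
$$0<G^h(y+h)=EG(y+R)\le H(b_i)\{P(R<b_i+\varepsilon_i-y)+\varepsilon_i\}.$$
Consequently, for a constant $c_0>0$ depending only on $K$,
$$\int_{a_i+h}^{b_i+h}\frac{dN^h}{G^h}\ge c_0\int_{a_i}^{b_i}\frac{\int_y^{b_i}(z-y)^p\,dF(z)}{(b_i+\varepsilon_i-y)^{p+1}+\varepsilon_ih^{p+1}}\,dy.\tag{A.4}$$
The right side involves no $\varepsilon_j$ with $j\ne i$. As $\varepsilon_i\downarrow0$, it increases to
$$c_0\int_{a_i}^{b_i}\int_{a_i}^z\frac{(z-y)^p}{(b_i-y)^{p+1}}\,dy\,dF(z)\ge c_1\int_{a_i}^{b_i}\Big(\log\frac{b_i-a_i}{b_i-z}-\log2\Big)dF(z),$$
where $c_1=2^{-p}c_0$. For this inequality, keep only those $y$ with $b_i-y\ge2(b_i-z)$. We can thus fix the $\varepsilon_i$ so that, for each $k$, the left sides of (A.4) sum over $\mathcal J_k$ to more than $c_1(k-1)$.

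Now keep $h_1=h_2=\eta_k$ fixed. By the strong law and Fubini's theorem, almost surely the integrand in (3.1) converges to its population version at almost every point of the disjoint intervals $(a_i+\eta_k,b_i+\eta_k)$ arising from $\mathcal J_k$. Fatou's lemma gives $\liminf_n\breve\Lambda_{(\eta_k,\eta_k)}(\infty)>c_1(k-1)$ almost surely. Choose $n_1<n_2<\cdots$ such that
$$P\{\breve\Lambda_{(\eta_k,\eta_k)}(\infty)\le c_1(k-1)\text{ for some }n\ge n_k\}\le2^{-k},$$
and put $h_{1n}=h_{2n}=\eta_k$ for $n_k\le n<n_{k+1}$. By the Borel–Cantelli lemma, $\breve\Lambda_{\mathbf h_n}(\infty)\to\infty$ almost surely. □

**Remark A.1.** Suppose that $f$ has a singularity of the kind in Remark 1 to the left of each point of a strictly increasing sequence $b_k\to\tau$. Then $\mathcal J_k$ may consist of one interval $(b_k-\eta_k,b_k)$ with $\eta_k<\tau-b_k$. The left integrals in (A.4) are then over subsets of $[0,\tau)$, so the proof gives $\breve S_{\mathbf h_n}(\tau)\to0$ almost surely.

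*Proof.* (**Theorem 1**) The first assertion of (i) follows from Lemma A.1. When $S(\tau)=0$, monotonicity extends the convergence to the whole line.

Let $S(\tau)>0$. By Lemma A.1 and monotonicity, whole-line convergence along $\mathbf h_n$ follows from
$$\lim_{t\uparrow\tau}\limsup_n\{\breve\Lambda_{\mathbf h_n}(\infty)-\breve\Lambda_{\mathbf h_n}(t)\}=0.\tag{A.5}$$
For rational $t'<t$ and large $n$, the difference in braces is at most $\int_{z>t'}W_n\,dN_n$, by (3.2). If $F$ is constant on $(t',\tau)$, this integral is almost surely zero for all $n$. This completes (i).

In case (ii) put $w=1$ and $t_0=0$. In case (iii), under (3.4), take $w$ and $t_0$ from Lemma A.4. By Lemmas A.2–A.4 and the strong law, outside a single null set we have, for all rational $t'>t_0$ and all admissible sequences $\mathbf h_n$,
$$\limsup_n\int_{z>t'}W_n\,dN_n\le C\lim_n\int_{z>t'}\frac wG\,dN_n=C\int_{t'}^\tau w\,d\Lambda\le\frac C{S(\tau)}\int_{t'}^\tau w\,dF.$$
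The right side tends to zero as $t'\uparrow\tau$. This proves (A.5), and with it (ii) and sufficiency in (iii). Necessity is Lemma A.5.

For (iv), let $h_1=1/k$ and $h_2=1/(\rho k)$. If a failure time exceeds $\tau-(h_1-h_2)$, then by $(K1)$ the measure $dN_n^{h_1}$ gives positive mass to $(\tau+h_2,\infty)$. There $G_n^{h_2}=0$, so $\breve S_{\mathbf h}(\infty)=0$. Each observation is such a failure time with positive probability, since $F(t)<F(\tau)$ and $G(t)>0$ for $t<\tau$. Choose $n_1<n_2<\cdots$ so that the first $n_k$ observations include one with probability at least $1-2^{-k}$. Use these bandwidths for $n_k\le n<n_{k+1}$ and apply the Borel–Cantelli lemma. □

## B Proof of Theorem 2

Fix $T'\in(T,\tau)$, as in $(D)$ when that condition is assumed. In this appendix and the next, bandwidths are so small that only values of functions on $(-\infty,T']$ matter.

We also allow $\mathbf h=\mathbf0$, meaning no smoothing. Then $\breve\Lambda_{\mathbf0}(x)=\int_{(0,x]}dN_n/G_n$ and $\Lambda_{\mathbf0}=\Lambda$. On the event $\Omega_n=\{\|G_n-G\|\le G(T')/2\}$, formula (2.1) gives
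$$\|\hat S_n-\breve S_{\mathbf0}\|_T\le C/n.\tag{B.1}$$
On the same event, for $x\le T$,
$$\breve\Lambda_{\mathbf h}(x)-\Lambda_{\mathbf h}(x)=\int_0^x\frac{d(N_n-N)^{h_1}}{G_n^{h_2}}-\int_0^x\frac{(G_n-G)^{h_2}}{G_n^{h_2}G^{h_2}}\,dN^{h_1}.\tag{B.2}$$
Since $1/G_n^{h_2}$ is monotone and bounded on $[0,T]$, integration by parts gives, for right-continuous $\phi$ of bounded variation,
$$\sup_{x\le T}\Big|\int_0^x\frac{d\phi^{h_1}}{G_n^{h_2}}\Big|\le C\sup_{-1\le u\le T'}|\phi(u)|.\tag{B.3}$$

The next lemma adapts the usual proof of compact differentiability of the hazard functional; see Gill and Johansen [7].

**Lemma B.1.** *Let $r_n\to0$ and $\mathbf h_n\to0$. Consider a sequence of samples along which*
$$\alpha_n=(N_n-N)/r_n\to\alpha,\qquad\beta_n=(G_n-G)/r_n\to\beta$$
*uniformly, where $\alpha$ is continuous and $\beta$ is bounded and càdlàg. Then*
$$\|(\breve S_{\mathbf h_n}-S_{\mathbf h_n})-(\breve S_{\mathbf0}-S)\|_T=o(r_n).$$

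*Proof.* Divide (B.2) by $r_n$. Choose a continuously differentiable $\tilde\alpha$ within $\varepsilon$ of $\alpha$ on $[-1,T']$. By (B.3) and bounded convergence, the first integral is, uniformly in $x\le T$,
$$\int_0^x\frac{(\tilde\alpha')^{h_1}}{G_n^{h_2}}\,du+O(\varepsilon)+o(1)=\int_0^x\frac{\tilde\alpha'}G\,du+O(\varepsilon)+o(1).$$

With $\chi_n=\beta_n^{h_2}/(G_n^{h_2}G^{h_2})$, the second integral is
$$E\int1\{0\le z+h_1U\le x\}\chi_n(z+h_1U)\,dN(z).$$
The $\chi_n$ are uniformly bounded, and $\chi_n(z+h_1U)\to\beta(z)/G(z)^2$ for all but countably many $z$. As $N$ is continuous, the integral converges uniformly to $\int_0^x\beta G^{-2}dN$.

Both computations also apply to $\mathbf h=\mathbf0$. Since $\varepsilon$ is arbitrary, $(\breve\Lambda_{\mathbf h_n}-\Lambda_{\mathbf h_n})/r_n$ and $(\breve\Lambda_{\mathbf0}-\Lambda)/r_n$ are uniformly bounded and differ by $o(1)$ uniformly on $[0,T]$. Exponentiate and use $\|B_{\mathbf h_n}\|_T\to0$. □

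Under $(D)$, put $g=\lambda G$, which is the density of $N$. Then $B_{\mathbf h}=B_{(h_1,h_1)}+D_{\mathbf h}$, where
$$D_{\mathbf h}(x)=\int_0^x\frac{g^{h_1}}{G^{h_1}}\,\frac{G^{h_1}-G^{h_2}}{G^{h_2}}\,du.$$

**Lemma B.2.** *Under $(D)$, $\ \|D_{\mathbf h}\|_T\le C|h_1-h_2|$ and $\|B_{(h,h)}\|_T\le C\{\lambda(0)h+h^2\}$.*

*Proof.* Every survival function satisfies
$$\int|G(u-s)-G(u-s')|\,du=|s-s'|.\tag{B.4}$$
Hence $\int|G^{h_1}-G^{h_2}|\le|h_1-h_2|$, which proves the first bound.

For the second, write $(\lambda G)^h-\lambda^hG^h$ as a covariance. This gives
$$B_{(h,h)}(x)=\Lambda^h(x)-\Lambda(x)-\Lambda^h(0)+\int_0^x\frac{E[\{\lambda(u-hU)-\lambda(u-hU')\}\{G(u-hU)-G(u-hU')\}]}{2G^h(u)}\,du.\tag{B.5}$$
For $u,u'\le T'$ we have $|\lambda(u)-\lambda(u')|\le C|u-u'|+\lambda(0)$. As $EU=0$, it follows that $\|\Lambda^h-\Lambda\|_T\le C\{h^2+\lambda(0)h\}$. By (B.4), the integral in (B.5) obeys the same bound. □

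*Proof.* (**Theorem 2**) (i) Let $\mathcal K$ be a compact set, in the supremum norm, of pairs $(\alpha,\beta)$ as in Lemma B.1, and let $\varepsilon>0$. Arguing by contradiction along subsequences, the lemma provides $\eta>0$ with the following property. If $r_n<\eta$, $|\mathbf h|<\eta$ and $(\alpha_n,\beta_n)$ is within $\eta$ of $\mathcal K$, then the norm in the lemma is at most $\varepsilon r_n$.

Each of $N_n-N$ and $G-G_n$ can be represented as a centered uniform empirical distribution function, evaluated at $N$ and $1-G$ respectively. By Finkelstein's theorem [5], such a function divided by $\ell_n$ almost surely approaches a fixed compact set of continuous functions in the supremum norm. By Donsker's theorem, for each $\varepsilon>0$ there is a compact set of continuous functions such that, after multiplication by $\sqrt n$, it lies in any given neighborhood of that set with probability eventually at least $1-\varepsilon$. Taking $r_n=\ell_n$ and $r_n=n^{-1/2}$, and using (B.1), proves both assertions.

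(ii) By Lemma A.1, $\|S_{\mathbf h}-S\|_T$ and $\|B_{\mathbf h}\|_T$ are within constant factors of each other for small $|\mathbf h|$. Apply Lemma B.2.

(iii) Let $\lambda(0)>0$. Since $G(0+)=1$, uniformly for $0\le u\le h_1$ we have $g^{h_1}(u)/G^{h_2}(u)=\lambda(0)P(h_1U<u)+o(1)$. Hence
$$B_{\mathbf h}(h_1)=-\lambda(0)h_1E(U\vee0)+o(h_1),$$
which proves the first claim.

For the second, let $\lambda(u)=u$ and let $Y$ be as stated. On $[T/8,T/4]$ we have $G(u)=e^{-u^2/2}$, and Taylor expansion gives
$$B_{\mathbf h}'(u)=\tfrac12\mu_2\{h_1^2(u^3-3u)-h_2^2(u^3-u)\}+o(|\mathbf h|^2)$$
uniformly. The two polynomials are linearly independent, so
$$\|B_{\mathbf h}\|_T\ge c|\mathbf h|^2.\tag{B.6}$$

Near $t=T/2$, the function $G$ equals $\tfrac12S(t)(1+1_{(-\infty,t)})$ plus a Lipschitz function vanishing at $t$. Also $g^{h_1}/G^{h_1}$ is a local weighted average of $\lambda$. The increment of $D_{\mathbf h}$ over $[t-|\mathbf h|,t+|\mathbf h|]$ is therefore $\lambda(t)J+O(|\mathbf h|\,|h_1-h_2|)$, where
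$$J=\int\frac{\bar K(s/h_1)-\bar K(s/h_2)}{1+\bar K(s/h_2)}\,ds.$$
Put $\varphi=(1+\bar K)^{-1}-(2-\bar K)^{-1}$. This function is continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1/2$. Pairing $s$ with $-s$ gives
$$J=h_2E\Big[1\{U>0\}\int_U^{Uh_1/h_2}\varphi(v)\,dv\Big].$$
For $U>0$, the average of $\varphi$ between $U$ and $Uh_1/h_2$ is at least its average on $[0,U]$. Thus
$$|J|\ge|h_1-h_2|\,E\Big[1\{U>0\}\int_0^U\varphi\Big]\ge c|h_1-h_2|.$$
By Lemma B.2, $\|B_{\mathbf h}\|_T\ge c|h_1-h_2|-Ch_1^2$ for small $|\mathbf h|$. Together with (B.6), this proves the claim. □

## C Proof of Theorem 3

Fix $x$, put $\iota=1_{[0,x]}$, and define
$$A=(\iota/G^{h_2})^{h_1},\qquad q=\iota g^{h_1}/(G^{h_2})^2,\qquad\Gamma(z)=\int\bar K\Big(\frac{u-z}{h_2}\Big)q(u)\,du.$$
The versions for $\mathbf h=\mathbf0$ are $A_0=\iota/G$, $q_0=\iota g/G^2$ and $\Gamma_0(z)=\int_{-\infty}^zq_0$.

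The variables $\xi_j=\Delta_jA(Z_j)-\Gamma(Z_j)$ are bounded uniformly in $\mathbf h$ and $x\le T$. They are centered, because both terms have mean $\Lambda_{\mathbf h}(x)$. Their variance is
$$\sigma_{\mathbf h}^2=\int gA^2-2\int gA\Gamma+E\Gamma(Z)^2.\tag{C.1}$$

**Lemma C.1.** *Uniformly in $x\le T$ and small $\mathbf h$, including $\mathbf h=\mathbf0$,*
$$E\{\breve S_{\mathbf h}(x)-S(x)\}^2=\{S_{\mathbf h}(x)-S(x)\}^2+\frac{S(x)^2\sigma_{\mathbf h}^2}n+O\Big(\frac{|B_{\mathbf h}(x)|}n+n^{-3/2}\Big).$$
*The formula for $\mathbf h=\mathbf0$ also holds with $\hat S_n$ in place of $\breve S_{\mathbf0}$.*

*Proof.* Let $M_n=\|N_n-N\|+\|G_n-G\|$. The Dvoretzky–Kiefer–Wolfowitz inequality [4] gives $P(M_n>t)\le Ce^{-cnt^2}$. So $EM_n^4=O(n^{-2})$, and $P(\Omega_n^c)$ is exponentially small.

On $\Omega_n$, expanding $1/G_n^{h_2}$ about $1/G^{h_2}$ yields
$$\breve\Lambda_{\mathbf h}(x)-\Lambda_{\mathbf h}(x)=\bar\xi-Q_n+O(M_n^2),\qquad Q_n=\int_0^x\frac{(G_n-G)^{h_2}}{(G^{h_2})^2}\,d(N_n-N)^{h_1},$$
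where $\bar\xi=n^{-1}\sum\xi_j$. The term $Q_n$ is $n^{-2}$ times a double sum over the observations. Its summands are uniformly bounded and centered in each argument separately. The diagonal contributes $O(1/n)$, and the off-diagonal part has second moment $O(n^{-2})$. Hence $EQ_n^2=O(n^{-2})$.

By (B.2) and (B.3), $|\breve\Lambda_{\mathbf h}(x)-\Lambda_{\mathbf h}(x)|\le CM_n$ on $\Omega_n$. Expanding the exponential on $\Omega_n$, and using boundedness on its complement, we get
$$\breve S_{\mathbf h}(x)-S_{\mathbf h}(x)=-S_{\mathbf h}(x)\bar\xi+\zeta_n,\qquad E\zeta_n^2=O(n^{-2}).$$
Add $S_{\mathbf h}(x)-S(x)$, square, and apply the Cauchy–Schwarz inequality. By (B.1), the expansion for $\mathbf h=\mathbf0$ is valid for $\hat S_n$ too. □

The following lemma takes the place of Taylor expansion, which is unavailable because $G$ is only continuous.

**Lemma C.2.** *Let $\phi$ have bounded variation and let $\eta=\eta_n\to0$ be positive. Then $\int|\phi^\eta-\phi|\le\eta\int|d\phi|$. Suppose that the functions $\chi_n$ are uniformly bounded and that, for $|d\phi|$-almost every $s$, $\chi_n(u_n)\to\chi(s)$ whenever $u_n\to s$. Then*
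$$\int\chi_n(\phi^\eta-\phi)=o(\eta).$$

*Proof.* By Fubini's theorem, for any bounded $\chi_n$,
$$\int\chi_n(\phi^\eta-\phi)=-E\int\Big(\int_s^{s+\eta U}\chi_n(u)\,du\Big)d\phi(s).$$
Taking $\chi_n$ to be the sign of $\phi^\eta-\phi$ gives the first assertion. Under the stated hypothesis, the right side divided by $\eta$ tends to $-EU\int\chi\,d\phi=0$ by bounded convergence. □

**Lemma C.3.** *Under the assumptions of Theorem 3,*
$$\sigma_{\mathbf h}^2-\sigma_{\mathbf0}^2=-\psi h_1\lambda(x)/G(x)+o(|\mathbf h|).$$
*The left side is $O(|\mathbf h|)$ uniformly in $x\le T$.*

*Proof.* Both $G$ and $g$ are continuous and of bounded variation on $(-\infty,T']$. When Lemma C.2 is applied to either of them, its hypothesis may therefore fail at finitely many points. We treat the terms of (C.1) from last to first.

*The last term.* We have
$$\Gamma(z)-\Gamma_0(z)=\int\bar K\Big(\frac{u-z}{h_2}\Big)(q-q_0)(u)\,du+(\Gamma_0^{h_2}-\Gamma_0)(z),$$
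$$q-q_0=\frac{\iota}{(G^{h_2})^2}(g^{h_1}-g)-\frac{\iota g\,(G+G^{h_2})}{(G\,G^{h_2})^2}(G^{h_2}-G).$$
Apply Lemma C.2 to $g$ and $G$, with exceptional points $0,x,z$. The function $\Gamma_0$ is Lipschitz, and is differentiable except possibly at $x$. It follows that $\Gamma-\Gamma_0$ is $O(|\mathbf h|)$ uniformly and $o(|\mathbf h|)$ at each $z\ne x$. By bounded convergence, $E\Gamma(Z)^2-E\Gamma_0(Z)^2$ and $\int gA(\Gamma-\Gamma_0)$ are both $o(|\mathbf h|)$.

*The middle term.* Write
$$A=A_0^{h_1}+e^{h_1},\qquad e=-\iota\,(G^{h_2}-G)/(G\,G^{h_2}).$$
Then $\|e\|=o(1)$ and $\int|e|=O(h_2)$. Since $K$ is even, $\int\chi e^{h_1}=\int\chi^{h_1}e$ for bounded $\chi$. The function $g\Gamma_0$ is continuous, so Lemma C.2, applied to $A_0$ and to $G$, gives $\int g\Gamma_0(A-A_0)=o(|\mathbf h|)$. Hence $\int gA\Gamma-\int gA_0\Gamma_0=o(|\mathbf h|)$.

*The first term.* The bounds on $e$ give $\int g(e^{h_1})^2=o(|\mathbf h|)$. Lemma C.2, applied to $G$, gives
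$$\int gA_0^{h_1}e^{h_1}=\int(gA_0^{h_1})^{h_1}e=o(|\mathbf h|).$$
Next,
$$(A_0^{h_1})^2=(A_0^2)^{h_1}-v,\qquad v(z)=\tfrac12E\{A_0(z-h_1U)-A_0(z-h_1U')\}^2.$$
As $g$ is continuous, Lemma C.2 gives $\int g\{(A_0^2)^{h_1}-A_0^2\}=o(h_1)$. It remains to evaluate $\int gv$, which we split into three regions.

- At distance more than $h_1$ from $0$ and $x$, the difference inside $v$ is uniformly $o(1)$, and its absolute value has integral $O(h_1)$. This region contributes $o(h_1)$.
- The region $|z|\le h_1$ contributes $o(h_1)$, because $g(0)=0$.
- For $|s|\le1$, we have $v(x+h_1s)=\bar K(s)\{1-\bar K(s)\}/G(x)^2+o(1)$ uniformly.

Thus $\int gv=\psi h_1g(x)/G(x)^2+o(h_1)$, which proves the expansion.

Finally, $\int|A-A_0|$ and $\|\Gamma-\Gamma_0\|$ are $O(|\mathbf h|)$ uniformly in $x$, by the first part of Lemma C.2. This gives the uniform bound. □

*Proof.* (**Theorem 3**) Subtract the two formulas of Lemma C.1 and apply Lemma C.3, noting that $S^2\lambda/G=f/H$. Uniformly on $[0,T]$,
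$$(S_{\mathbf h}-S)^2=\{1+o(1)\}S^2B_{\mathbf h}^2,\qquad|B_{\mathbf h}|/n\le n^{-1/2}B_{\mathbf h}^2+n^{-3/2}.$$
Since $n^{-3/2}=o(|\mathbf h|/n)$, this proves (4.1). The uniform bounds and dominated convergence permit integration over $x$.

For (4.2), use (B.5). By Taylor's formula, its first three terms sum to $\mu_2h^2\{\lambda'(x)/2-\lambda'(0)/4\}+o(h^2)$. By Fubini's theorem, the remaining term is
$$-\frac12E\int\Big(\int_{s+hU'}^{s+hU}\iota(u)\,\frac{\lambda(u-hU)-\lambda(u-hU')}{G^h(u)}\,du\Big)dG(s).$$
After division by $h^2$, bounded convergence and the continuity of $G$ show that this tends to
$$\tfrac12E(U-U')^2\int_0^x\lambda'\,\frac{dG}G=\mu_2\int_0^x\lambda'\,\frac{dG}G.\qquad\square$$
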